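\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\In}{\mathcal I_{\bm n}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textbf{Sup-norm isotropic errors and recovery of the nuisance surface in a spatial semi-functional linear regression model}}
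\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bouka, Nkou, Mbina Mbina and Nkiet test for point impacts on a lattice, assuming that the correlation of two errors depends only on the sup-norm distance between their sites. We ask which error fields have this property, and whether they can imitate the nuisance surface of the model. We represent all such covariances and variograms on $\Z^d$ as unique mixtures of an explicit one-parameter family. The class is rigid from dimension three onwards. On $\Z^3$, variograms grow at most logarithmically, and the exponential correlation $q^{\norm{\bm h}_\infty}$, $0<q<1$, is valid exactly when $q\le3-2\sqrt2$. This rigidity separates the surface from the errors with no prescribed bound on the range of dependence. For a $\beta$-H\"older surface observed at $N$ sites and estimated up to an additive constant, the minimax squared risk stays bounded away from zero when $d=2$, is asymptotic to $3\sigma^2\log\log N/(2\beta\log N)$ when $d=3$, and has an explicit polynomial order when $d\ge4$.
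\end{abstract}

\noindent\textbf{Keywords:} Lattice random fields, Norm-dependent covariance, Schoenberg's problem, Minimax risk, Long-run covariance.

\section{Introduction}

A spatial regression with a smooth trend and correlated errors contains two terms that can produce the same patterns. The difficulty of telling them apart is well documented \citep{opsomer}. Convergence rates for the trend are therefore usually derived under a prescribed decay of the correlations, as in \citet{hallhart}.

Both terms appear in the model of \citet{bouka}, a spatial extension of functional regression with points of impact \citep{kneip}:
\begin{equation}\label{eq:model}
Y_{\bm i}=\langle\Psi,X_{\bm i}\rangle+\bm\eta^\top X_{\bm i,\tau}+r(s_{\bm i})+\xi_{\bm i},\qquad \bm i\in\In\subset\Z^d.
\end{equation}
Here $X_{\bm i}$ is a random curve, $\Psi\in L^2[0,1]$, the vector $X_{\bm i,\tau}$ collects the values of $X_{\bm i}$ at $\tau_1,\dots,\tau_A$, and $r$ is an unknown surface. Those authors take $d=2$ or $3$, and their Assumption~3.2 requires
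\begin{equation}\label{eq:iso}
\Cov(\xi_{\bm i},\xi_{\bm j})=\sigma^2\varphi(\norm{\bm i-\bm j}_\infty).
\end{equation}
The sup norm is convenient for counting lattice points. In \eqref{eq:iso}, however, it enters an identity, and the choice of norm then matters. We ask two questions. \emph{Which sequences $\varphi$ can occur in \eqref{eq:iso}? Can errors of this form imitate the surface $r$?}

On $\R^d$, the first question is classical. It was answered for the Euclidean norm by \citet{schoenberg} and for the $\ell_1$ norm by \citet{cambanis}. For the sup norm in the plane, \citet{trigub} gives a reduction to a problem on the line. For $d\ge3$, \citet{misiewicz} proved that the only continuous positive definite functions of the sup norm are constant. Singular kernels do exist: $\norm x_\infty^{-p}$, $0<p<d$, is a positive definite distribution exactly when $p\ge d-3$ \citep{koldobsky}, and there is a logarithmic analogue in dimension three \citep{kalton}. These results do not describe the lattice class, which has nonconstant members in every dimension. On $\Z^d$, sequences depending on the $\ell_1$ norm are studied by \citet{buhmann}. We know of no corresponding classification for the sup norm, and of no work on the second question.

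We answer both questions for every $d\ge2$. Theorem~\ref{thm:rep} gives the classification. It yields sharp inequalities, of which Misiewicz's theorem is a limiting case, and the exact range of validity of the exponential model (Theorem~\ref{thm:exp}). Theorem~\ref{thm:minimax} gives the minimax risk for $r$ over the whole error class. The two dimensions considered by \citet{bouka} behave differently. In the plane, no estimator is uniformly consistent. In dimension three, \eqref{eq:iso} makes uniformly consistent estimation possible up to an additive constant, and we find the risk with its exact constant.

Several of the tools are old. Writing a function of the sup norm as a superposition of cubes, and treating the resulting products of sines by induction, are steps used on $\R^d$ by \citet{koldobsky}. Our reduction to one dimension is a lattice counterpart, in all dimensions, of Trigub's planar reduction. Lemma~\ref{lem:product} is the product formula for the characters of $SO(3)$. Its use for positive sine sums goes back to Fej\'er and Koschmieder; see also \citet{askey}.

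Section~\ref{sec:method} introduces the kernels and the estimator, and Section~\ref{sec:main} contains the results. Numerical values are given in Section~\ref{sec:num}, and consequences for the point-impact test in Section~\ref{sec:app}. Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Representation and estimation methodology}\label{sec:method}

\subsection{Spatial lattice and covariance notation}

Throughout, $d\ge2$ and $\norm\cdot$ is the sup norm. Let
\[
\In=\prod_{j=1}^d\{1,\dots,n_j\},\qquad N=\prod_{j=1}^dn_j,\qquad n=\min_jn_j,\qquad s_{\bm i}=\Bigl(\frac{i_j}{n_j+1}\Bigr)_{j\le d}.
\]
Limits are taken as $n\to\infty$ with $\max_jn_j\le C_0n$. For $v\in\R^{\In}$, write $\bar v$ for its average, $v^\circ=v-\bar v$ and $\norm v_N^2=N^{-1}\sum v_{\bm i}^2$. A surface $r$ is identified with the vector $(r(s_{\bm i}))$ when needed.

\begin{definition}[Admissible sequences and variograms]
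A real sequence $(\varphi(m))_{m\ge0}$ is \emph{$d$-admissible} if $\varphi(\norm{\bm i-\bm j})$ is a positive semidefinite kernel on $\Z^d$. A real sequence $\gamma$ with $\gamma(0)=0$ is a \emph{$d$-variogram} if $\sum c_{\bm i}c_{\bm j}\gamma(\norm{\bm i-\bm j})\le0$ for every finitely supported $c:\Z^d\to\R$ with zero sum. We write $a_k=\varphi(k)-\varphi(k+1)$ in the first case and $a_k=\gamma(k+1)-\gamma(k)$ in the second.
\end{definition}

If $\varphi$ is $d$-admissible, then $\varphi(0)-\varphi$ is a $d$-variogram with the same $a_k$. Put
\[
\ell_k=2k+1,\qquad D_k(t)=\sum_{|j|\le k}e^{ijt}=\frac{\sin(\ell_kt/2)}{\sin(t/2)},
\]
so that $|D_k(t)|\le\min(\ell_k,\pi/t)$ on $[0,\pi]$. If $\varphi(m)\to0$, then $\varphi(\norm{\bm h})=\sum_ka_k\mathbf 1\{\norm{\bm h}\le k\}$. If also $\sum|a_k|\ell_k^d<\infty$, the spectral density and the long-run factor are
\begin{equation}\label{eq:f}
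f(x)=\sum_{\bm h}\varphi(\norm{\bm h})e^{i\bm h\cdot x}=\sum_{k\ge0}a_k\prod_{j=1}^dD_k(x_j),\qquad
\lambda(\varphi)=f(0)=\sum_{k\ge0}a_k\ell_k^d .
\end{equation}

\subsection{Mixing kernels and a reference family}

For $t\in[0,\pi]$, define
\[
K_d(m,t)=\sum_{k\ge m}\frac{D_k(t)}{\ell_k^{d-1}},\qquad w_d(t)=K_d(0,t).
\]
These series converge, except that $w_d(0)=+\infty$ for $d=2,3$. We also use the following sequences, indexed by a range parameter $b>1$:
\begin{equation}\label{eq:ref}
\varphi_b(m)=\frac1{Z_b}\sum_{k\ge m}\frac{(1-1/b)^k}{\ell_k^{d-2}},\qquad Z_b=\sum_{k\ge0}\frac{(1-1/b)^k}{\ell_k^{d-2}}.
\end{equation}
For $d=2$, this is the exponential model.

\subsection{Estimation of the nuisance surface}

Given an integer $3\le b\le n$, cut each side of $\In$ into intervals of at least $b$ and at most $2b$ points. This divides $\In$ into blocks. Let $\underline\beta$ be the largest integer strictly below the smoothness index $\beta$. Let $\Pi_b$ be the orthogonal projection onto the vectors that are polynomials of degree at most $\underline\beta$ on each block, and let $J$ be the projection onto the constants. We estimate $r^\circ$ by
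\[
\widehat r_b=(\Pi_b-J)Y .
\]
No estimate of $\Psi$, $\bm\eta$, $\tau$ or $\varphi$ is required. The surface is centered because, for $d\le3$, $\varphi_b\to1$ pointwise as $b\to\infty$, so the errors can imitate a constant.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Error field]\label{as:error}
The field $(\xi_{\bm i})_{\bm i\in\Z^d}$ is centered and strictly stationary, has finite eighth moments, and satisfies \eqref{eq:iso} with a fixed $\sigma^2>0$. The sequence $\varphi$ is nonincreasing, with $\varphi(0)=1$, $\varphi(m)\to0$ and $\sum_mm^{d-1}\varphi(m)<\infty$.
\end{assumption}

These are the conditions that \citet[Assumption~3.2]{bouka} place on the law of the errors.

\begin{assumption}[Functional component]\label{as:X}
The field $(X_{\bm i})$ is centered, stationary and independent of $(\xi_{\bm i})$. Its law is fixed and satisfies $\sum_{\bm h}\sup_{u,v}|\Cov(X_{\bm0}(u),X_{\bm h}(v))|<\infty$. Moreover, $\norm\Psi_{L^2}+\sum_j|\eta_j|\le M$.
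\end{assumption}

\begin{assumption}[Nuisance surface]\label{as:r}
For fixed $\beta,L,M>0$, the surface belongs to the H\"older class $\Sigma(\beta,L,M)$: $|r|\le M$ on $[0,1]^d$, and its derivatives of order $\underline\beta$ are H\"older with exponent $\beta-\underline\beta$ and constant $L$.
\end{assumption}

\subsection{Spectral bounds for the reference family}

\begin{lemma}[Reference family]\label{lem:ref}
Each $\varphi_b$ is $d$-admissible, and the centered Gaussian field with covariance $\sigma^2\varphi_b$ satisfies Assumption~\ref{as:error}. On $[-\pi,\pi]^d$, the spectral density of $\varphi_b$ obeys
\[
\frac{b^3}{2Z_b(1+d^2b^2\norm x^2)^2}\le f_b(x)\le\lambda(\varphi_b)\le\frac{8b^3}{Z_b}.
\]
Here $Z_b=b$ if $d=2$, $\;0\le Z_b-\frac12\log b\le1$ if $d=3$, and $1\le Z_b\le\pi^2/8$ if $d\ge4$.
\end{lemma}

\subsection{Characterization of the error fields}

\begin{theorem}[Representation]\label{thm:rep}
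\leavevmode
\begin{itemize}
\item[(i)] A sequence $\gamma$ with $\gamma(0)=0$ is a $d$-variogram if and only if there is a finite positive measure $\mu$ on $[0,\pi]$ such that
\begin{equation}\label{eq:rep}
a_k=\ell_k^{1-d}\int D_k(t)\,\mu(dt),\qquad k\ge0 .
\end{equation}
\item[(ii)] A sequence $\varphi$ is $d$-admissible if and only if
\[
\varphi(m)=c+\int K_d(m,t)\,\mu(dt),\qquad m\ge0,
\]
where $c\ge0$ and $\mu$ is a positive measure on $[0,\pi]$ with $\int w_d\,d\mu<\infty$. In that case \eqref{eq:rep} holds and $c=\lim_m\varphi(m)$.
\end{itemize}
In both statements $\mu$ is unique.
\end{theorem}

\begin{corollary}[Sharp correlation bounds]\label{cor:bounds}
\leavevmode
\begin{itemize}
\item[(i)] Every $d$-variogram satisfies $|a_k|\le a_0\ell_k^{2-d}$, and there is a nonzero one with equality for all $k$. In particular, for $d=3$ and $m\ge1$,
\begin{equation}\label{eq:log}
\gamma(m)\le\gamma(1)\sum_{k<m}\frac1{2k+1}\le\gamma(1)\Bigl(1+\frac12\log m\Bigr).
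\end{equation}
\item[(ii)] If $\varphi$ is $d$-admissible and $\varphi(0)=1$, then $\varphi(1)\ge1-1/w_d(\pi)$. If also $d\ge4$ and $\varphi(m)\to0$, then $\varphi(1)\le1-1/w_d(0)$. Both bounds are attained.
\end{itemize}
\end{corollary}

\begin{remark}
Let $g(\norm x)$ be continuous and positive definite on $\R^3$. Apply (i) to $\varphi(k)=g(k\varepsilon)$. For $0<u<v$, this gives $|g(v)-g(u)|\le\lim_{\varepsilon\to0}\{g(0)-g(\varepsilon)\}\frac12\log(v/u)=0$, which is the theorem of \citet{misiewicz}.
\end{remark}

\begin{corollary}[Forced range in dimension three]\label{cor:range}
Let $d=3$, let Assumption~\ref{as:error} hold, and suppose that $\rho=\varphi(1)\in(0,1)$. Then $\varphi(m)>0$ for all $m<e^{2\rho/(1-\rho)}$, and
\[
\lambda(\varphi)\ge(1-\rho)\bigl\lfloor e^{2\rho/(1-\rho)}\bigr\rfloor^3 .
\]
For every $\rho$, the last bound is attained up to a universal factor.
\end{corollary}

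The logarithmic restriction persists when the field is defined only at the observed sites.

\begin{proposition}[Finite lattices]\label{prop:finite}
Let random variables indexed by $\{1,\dots,n\}^3$ satisfy $\frac12\E(\xi_{\bm i}-\xi_{\bm j})^2=\gamma(\norm{\bm i-\bm j})<\infty$. Then, for $1\le m<n$,
\[
\gamma(m)\le\gamma(1)\Bigl(1+\frac12\log m+\frac{3m}{2n}\Bigr).
\]
\end{proposition}

\begin{theorem}[Exponential correlations]\label{thm:exp}
Let $d\ge3$ and $0<q<1$. The sequence $\varphi(m)=q^m$ is $d$-admissible if and only if $q\le q_d$, where $q_d$ is the smallest positive zero of
\[
q\longmapsto\sum_{k\ge0}(2k+1)^{d-1}(-q)^k .
\]
In particular, $q_3=3-2\sqrt2$ and $q_4=11-2\sqrt{30}$.
\end{theorem}

\subsection{Main asymptotic results}

The representation bounds the variance of $\widehat r_b$ simultaneously for all error fields.

\begin{lemma}[Uniform variance bound]\label{lem:var}
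Under Assumption~\ref{as:error}, there is a constant $C$ depending only on $d,\beta,C_0$ such that
\[
\E\norm{(\Pi_b-J)\xi}_N^2\le
\begin{cases}
\sigma^2\,\dfrac{\log(n/b)+C}{\log(b/\log b)},&d=3,\\[3mm]
C\sigma^2b^{3-d},&d\ge4 .
\end{cases}
\]
\end{lemma}

Define the minimax risk
\[
\mathcal R_{\bm n}=\inf_{\widehat r}\ \sup\ \E\norm{\widehat r-r^\circ}_N^2 .
\]
The infimum is over all estimators based on $(X_{\bm i},Y_{\bm i})_{\bm i\in\In}$. The supremum is over all $(\Psi,\bm\eta,\tau,r)$ and all error laws allowed by Assumptions~\ref{as:error}--\ref{as:r}.

\begin{theorem}[Minimax recovery of the surface]\label{thm:minimax}
In model \eqref{eq:model}, the following hold.
\begin{itemize}
\item[(i)] If $d=2$, then $\liminf\mathcal R_{\bm n}>0$.
\item[(ii)] If $d=3$, then
\[
\mathcal R_{\bm n}=\{1+o(1)\}\,\frac{3\sigma^2}{2\beta}\,\frac{\log\log N}{\log N}.
\]
This is attained by $\widehat r_b$ with $b=\lceil n(\log n)^{-1/(2\beta)}\rceil$.
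\item[(iii)] If $d\ge4$, then $\mathcal R_{\bm n}\asymp n^{-2\beta(d-3)/(2\beta+d-3)}$. This order is attained by $\widehat r_b$ with $b=\lceil n^{2\beta/(2\beta+d-3)}\rceil$.
\end{itemize}
The lower bounds already hold for $\Psi=0$, $\bm\eta=0$ and Gaussian errors with a known correlation from the family \eqref{eq:ref}.
\end{theorem}

\begin{remark}
The theorem concerns uniformity, and the least favorable correlation depends on $N$. For one fixed $\varphi$, the variance in Lemma~\ref{lem:var} is at most $C\sigma^2\lambda(\varphi)b^{-d}$, which gives the usual risk $O(N^{-2\beta/(2\beta+d)})$.
\end{remark}

\begin{remark}
Parts (ii) and (iii) fail if \eqref{eq:iso} is written with the Euclidean norm. The correlation $\exp(-\norm{\bm h}_2/n)$ is then allowed. The corresponding Gaussian errors sample one fixed continuous field, whose reproducing kernel space contains every smooth compactly supported function. Adding such a function to $r$ changes the law by a bounded Kullback--Leibler divergence, so the minimax risk stays away from zero in every dimension.
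\end{remark}

The last result concerns the two matrices that calibrate the point-impact test:
\[
\bm\Theta_\tau=\Cov(X_{\bm0,\tau}),\qquad\Omega_\tau=\sum_{\bm h}\Cov(\xi_{\bm0}X_{\bm0,\tau},\xi_{\bm h}X_{\bm h,\tau}).
\]

\begin{proposition}[Range of the long-run covariance]\label{prop:omega}
Under Assumptions~\ref{as:error} and~\ref{as:X}, put $p(t)=f(t,0,\dots,0)$. Then
\[
\sigma^2\Bigl(\min_{[0,\pi]}p\Bigr)\bm\Theta_\tau\preceq\Omega_\tau\preceq\sigma^2\lambda(\varphi)\,\bm\Theta_\tau .
\]
For each $\varphi$, both constants are optimal over the laws of $X$.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

The tables evaluate the formulas above; no simulation is involved. Table~\ref{tab:one} shows how fast the class shrinks with the dimension. Its first row involves $w_2(\pi)=\pi/4$ and Catalan's constant $w_3(\pi)$, and the upper bound for $d=4$ is $1-8/\pi^2$. Table~\ref{tab:two} shows that, for $d=3$, a large correlation between neighbors requires a very long range.

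\begin{table}[h]
\centering
\caption{Neighbor correlations of admissible sequences with $\varphi(0)=1$ and $\varphi(m)\to0$.}\label{tab:one}
\begin{tabular}{lcccc}
\toprule
&$d=2$&$d=3$&$d=4$&$d=5$\\
\midrule
Minimum of $\varphi(1)$&$-0.273$&$-0.092$&$-0.032$&$-0.011$\\
Supremum of $\varphi(1)$&$1$&$1$&$0.189$&$0.049$\\
Supremum in the exponential model&$1$&$0.172$&$0.046$&$0.014$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering
\caption{Consequences of Assumption~\ref{as:error} for $d=3$.}\label{tab:two}
\begin{tabular}{lcccc}
\toprule
$\varphi(1)$&$0.5$&$0.6$&$0.7$&$0.8$\\
\midrule
$\varphi(m)>0$ at least up to $m=$&$7$&$20$&$106$&$2980$\\
$\lambda(\varphi)$ is at least&$171$&$3200$&$3.5\times10^5$&$5.2\times10^9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to the point-impact test}\label{sec:app}

\citet{bouka} propose two statistics. One is normalized by $\Omega_\tau$. The other relies on the identity $\Omega_\tau=\sigma^2\bm\Theta_\tau$, which they associate with short-range errors. Suppose that the score has the null limit $\mathcal N_A(0,\Omega_\tau)$ stated in their paper, and that $\sigma^2$ and the nonsingular matrix $\bm\Theta_\tau$ are estimated consistently. Take covariates with $\Cov(X_{\bm0,\tau},X_{\bm h,\tau})=e^{-\delta\norm{\bm h}_2}\bm\Theta_\tau$, as in their simulations. The simplified statistic then converges to $\lambda_\delta\chi_A^2$, where
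\[
\lambda_\delta=\sum_{\bm h}\varphi(\norm{\bm h})e^{-\delta\norm{\bm h}_2}.
\]
This factor exceeds one unless the errors are uncorrelated, and it increases to $\lambda(\varphi)$ as $\delta\downarrow0$.

In dimension three, Corollary~\ref{cor:range} bounds this limit from below in terms of $\varphi(1)$ alone. For \emph{every} error field satisfying Assumption~\ref{as:error} with $\varphi(1)=1/2$, the nominal $5\%$ test with $A=4$ has asymptotic size at least $\Pp(\chi_4^2>9.49/171)>0.999$ once $\delta$ is small. The long-run normalization is then indispensable. This does not conflict with the simulations of \citet{bouka}, which are planar and in which the correlations of the Gaussian errors vanish as $N$ grows.

\section{Conclusion}\label{sec:conc}

Sup-norm isotropy on a lattice is described completely by one positive measure on $[0,\pi]$. In the plane, it allows errors that imitate a smooth surface. From dimension three onwards it limits their large-scale variation enough to make the centered surface uniformly estimable, and it also excludes most exponential correlations. It should therefore be regarded as a substantive modeling assumption. Where it is wanted, the family \eqref{eq:ref} provides a valid model with any range parameter in any dimension. We have not determined the exact minimax constant for $d\ge4$.

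\appendix
\section{Technical Proofs}\label{sec:proofs}

The positive constants $C$ and $c'$ may change from line to line. They never depend on $n$, $b$ or $\varphi$. We write $B_k$ for the kernel $\mathbf 1\{|i-j|\le k\}$ on $\Z$, so that $B_k^{\otimes d}$ is the kernel $\mathbf 1\{\norm{\bm i-\bm j}\le k\}$.

\subsection{Preliminary Lemmas}

\begin{lemma}[Product formula]\label{lem:product}
For $x_1,\dots,x_j\in[0,\pi]$, there is a random variable $T\in[0,\pi]$ with $T\le x_1+\dots+x_j$ and
\[
\E D_k(T)=\ell_k^{1-j}D_k(x_1)\cdots D_k(x_j)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
By conditioning and induction, it suffices to treat two points $x,y$. If one of them is zero, let $T$ be the other. Otherwise, let $U$ have density $\sin u/\{2\sin(x/2)\sin(y/2)\}$ on $[|x-y|/2,(x+y)/2]$. Then
\[
\E\frac{\sin(\ell_kU)}{\sin U}
=\frac{\cos\{\ell_k(x-y)/2\}-\cos\{\ell_k(x+y)/2\}}{2\ell_k\sin(x/2)\sin(y/2)}
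=\frac{D_k(x)D_k(y)}{\ell_k}.
\]
Since $\ell_k$ is odd, the ratio on the left is unchanged by $U\mapsto\pi-U$. Take $T=2\min(U,\pi-U)$.
\end{proof}

\begin{lemma}[Kernel estimates]\label{lem:kernel}
Let $t\in[0,\pi]$.
\begin{itemize}
\item[(i)] For $0<q<1$,
\[
P_q(t):=\sum_k\ell_kq^kD_k(t)\ge\frac{1-q}{2\{(1-q)^2+t^2\}^2}.
\]
\item[(ii)] We have $w_d(0)\ge w_d(t)\ge w_d(\pi)\ge2/3$ and $w_3(t)\ge\frac12\log(1/t)$.
\item[(iii)] The partial sums $\gamma_t(m)=\sum_{k<m}\ell_k^{1-d}D_k(t)$ satisfy $|\gamma_t(m)|\le Cw_d(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=t/2$. For $|z|<1$,
\[
\sum_{\ell\ge1}z^{\ell-1}\frac{\sin\ell\theta}{\sin\theta}=\frac1{1-2z\cos\theta+z^2},\qquad
\sum_{\ell\ge1}\ell z^{\ell-1}\frac{\sin\ell\theta}{\sin\theta}=\frac{1-z^2}{(1-2z\cos\theta+z^2)^2}.
\]

(i) The function $P_q(t)$ is the average of the second series at $z=\pm\sqrt q$. Discard the positive value at $-\sqrt q$, and use $1-2\sqrt q\cos\theta+q\le(1-q)^2+t^2$.

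(ii) Averaging the first series in the same way gives
\[
\sum_kq^kD_k(t)=\frac{1+q}{1-2q\cos t+q^2},
\]
which decreases in $t$. Also $\ell^{1-d}=\int_0^\infty y^{d-2}e^{-\ell y}dy/(d-2)!$. Hence $w_d$ is a mixture of decreasing functions. The exchange of sum and integral is justified by positivity when $t=0$. When $t>0$, Abel summation bounds the partial sums of $\sum e^{-\ell_ky}D_k(t)$ by a multiple of $e^{-y}$. Next, $w_d(\pi)=\sum(-1)^k\ell_k^{1-d}\ge1-3^{1-d}$. Finally, integrating the Fourier series $\sum_k\cos(\ell_ku)/\ell_k=\frac12\log\cot(u/2)$ gives
\[
w_3(t)=\frac1{2\sin\theta}\int_0^\theta\log\cot(u/2)\,du\ge\frac12\log\cot(t/4)\ge\frac12\log(1/t).
\]

(iii) For $d\ge4$, the partial sums are bounded by $\sum\ell_k^{-2}$. For $d=3$, they are bounded by $\sum\ell_k^{-2}\min(\ell_k,\pi/t)\le C\{1+\log(\pi/t)\}$. In both cases we conclude by (ii). For $d=2$, the series $\sum\sin(\ell_k\theta)/\ell_k$ has uniformly bounded partial sums and equals $\pi/4$ for $0<\theta\le\pi/2$.
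\end{proof}

\subsection{Proof of Lemma~\ref{lem:ref} (Reference family)}

\begin{proof}
Put $q=1-1/b$. By \eqref{eq:f} and Lemma~\ref{lem:product}, applied to $|x_1|,\dots,|x_d|$, we have $f_b(x)=Z_b^{-1}\E P_q(T)$ with $T\le d\norm x$. Lemma~\ref{lem:kernel}(i) gives the lower bound, and hence admissibility. The sequence $\varphi_b$ is positive and decreases exponentially, so Assumption~\ref{as:error} holds and
\[
f_b\le f_b(0)=\frac1{Z_b}\sum_k\ell_k^2q^k=\frac{1+6q+q^2}{Z_b(1-q)^3}\le\frac{8b^3}{Z_b}.
\]
For $d=3$, the bounds on $Z_b$ follow by comparison with $\sum_{k\ge1}q^k/k=\log b$. The other cases are immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep} (Representation)}

\begin{proof}
\emph{Necessity in (i).} Let $u:\Z\to\R$ be finitely supported with zero sum, and set $c_{\bm i}=u(i_1)\mathbf 1\{1\le i_2,\dots,i_d\le n\}$. Since $-\gamma(\norm{\bm h})=\sum_ka_k(\mathbf 1\{\norm{\bm h}\le k\}-1)$,
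\begin{equation}\label{eq:slab}
-\sum_{\bm i,\bm j}c_{\bm i}c_{\bm j}\gamma(\norm{\bm i-\bm j})=n^{d-1}\sum_ka_k\,\ell_{k,n}^{d-1}\,\langle u,B_ku\rangle,
\end{equation}
where $\ell_{k,n}=n^{-1}\#\{1\le i,j\le n:|i-j|\le k\}$. For $k<n$, we have $\ell_{k,n}=\ell_k-k(k+1)/n$. The terms of \eqref{eq:slab} vanish once $k$ reaches the diameter of the support of $u$. Dividing by $n^{d-1}$ and letting $n\to\infty$ shows that $\widetilde\gamma(m)=\sum_{k<m}\ell_k^{d-1}a_k$ is a variogram on $\Z$.

Now let $u$ be the first difference of an arbitrary finitely supported sequence. It follows that
\[
j\longmapsto\tfrac12\{\widetilde\gamma(|j+1|)+\widetilde\gamma(|j-1|)-2\widetilde\gamma(|j|)\}
\]
is positive definite on $\Z$. By Herglotz's theorem, it equals $\int\cos(jt)\,\mu(dt)$ for a finite positive measure $\mu$ on $[0,\pi]$. Summing over $|j|\le k$ gives \eqref{eq:rep}. The measure is unique because the $D_k$ span the cosine polynomials.

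\emph{Sufficiency in (i) and (ii).} Fix $t\in[0,\pi]$ and $0<q<1$. By \eqref{eq:f}, the sequence $m\mapsto\sum_{k\ge m}q^k\ell_k^{1-d}D_k(t)$ has spectral density
\[
\sum_k\ell_kq^k\cdot\ell_k^{-d}D_k(t)\prod_{j=1}^dD_k(x_j)=\E P_q(T)>0,
\]
where Lemma~\ref{lem:product} is applied to the $d+1$ points $t,|x_1|,\dots,|x_d|$. This sequence is therefore admissible. Letting $q\uparrow1$ shows that $\gamma_t$ is a $d$-variogram. By Abel's theorem, it also shows that $K_d(\cdot,t)$ is admissible whenever $w_d(t)<\infty$. In particular, $\gamma_t\ge0$ and $|K_d(m,t)|\le w_d(t)$. Both properties pass to mixtures, and adding $c\ge0$ preserves admissibility.

\emph{Necessity in (ii).} By (i), $\varphi(0)-\varphi(m)=\int\gamma_t(m)\,\mu(dt)$. Since $0\le\gamma_t(m)\to w_d(t)$, Fatou's lemma gives $\int w_d\,d\mu\le2\varphi(0)$. By Lemma~\ref{lem:kernel}(iii) and dominated convergence, $\varphi(m)\to c:=\varphi(0)-\int w_d\,d\mu$. The representation follows from $K_d(m,t)=w_d(t)-\gamma_t(m)$. The average of $\varphi(\norm{\bm i-\bm j})$ over pairs of sites in a growing cube is nonnegative and tends to $c$. Thus $c\ge0$.
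\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:bounds} and~\ref{cor:range}}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
In \eqref{eq:rep}, the total mass of $\mu$ is $a_0$ and $|D_k|\le\ell_k$. This proves the bound on $a_k$, with equality for a point mass at $0$. The second inequality in \eqref{eq:log} follows from $1/\ell_k\le\frac12\log(1+1/k)$ for $k\ge1$. For (ii), combine $1=c+\int w_d\,d\mu$ and $\varphi(1)=1-a_0$ with Lemma~\ref{lem:kernel}(ii). Point masses at $\pi$ and at $0$ give equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
By \eqref{eq:log}, $\varphi(m)\ge1-(1-\rho)(1+\frac12\log m)$, which proves the first claim. Now let $m=\lfloor e^{2\rho/(1-\rho)}\rfloor$, so that $\sum_{k<m}a_0/\ell_k\le1$. The $a_k$ form a probability vector with $a_k\le a_0/\ell_k$. Hence $\sum_{k\ge m}a_k\ge\sum_{k<m}(a_0/\ell_k-a_k)$, and each term on the right is nonnegative. Since $\ell_k$ increases,
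\[
\lambda(\varphi)=\sum_ka_k\ell_k^3\ge a_0\sum_{k<m}\ell_k^2\ge(1-\rho)m^3 .
\]
For sharpness, choose $b$ with $Z_b=1/(1-\rho)$. Then $\varphi_b(1)=\rho$, and Lemma~\ref{lem:ref} gives $\lambda(\varphi_b)\le8e^6(1-\rho)e^{6\rho/(1-\rho)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Let $S_i$ be the sum of the variables whose first index is $i$. Identity \eqref{eq:slab}, with $u=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, gives
\[
\E(S_i-S_j)^2=2n^2g(|i-j|)^2,\qquad\text{where } g\ge0\text{ and } g(m)^2=\sum_{k<m}a_k\ell_{k,n}^2 .
\]
The triangle inequality in $L^2$ yields $|g(k+1)-g(k)|\le g(1)$ and $g(k)\le kg(1)$. Thus $|a_k|\ell_{k,n}^2\le\ell_ka_0$ for $k\le n-2$. Write $\ell_{k,n}=\ell_k(1-y)$, where $0\le y\le\ell_k/(4n)\le1/2$. Since $(1-y)^{-2}\le1+6y$ on this range, $|a_k|\le a_0\{1/\ell_k+3/(2n)\}$. Sum over $k<m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp} (Exponential correlations)}

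\begin{proof}
Put $\nu=d-1\ge2$ and $p_q(t)=\sum_k\ell_k^\nu q^kD_k(t)$. Here $a_k=(1-q)q^k$. The $D_k$ are orthonormal for the measure $\frac2\pi\sin^2(t/2)\,dt$ on $[0,\pi]$. The unique signed measure solving \eqref{eq:rep} therefore has density $(1-q)p_q$ with respect to it. Since $w_d(t)\le C/t$, Theorem~\ref{thm:rep} shows that $\varphi$ is admissible if and only if $p_q\ge0$. Define
\[
\Phi(z)=\sum_k\ell_k^\nu z^{\ell_k}=\Bigl(z\frac d{dz}\Bigr)^\nu\frac z{1-z^2}=\frac{z\,Q(z^2)}{(1-z^2)^{\nu+1}}.
\]
The polynomial $Q$, which is of Euler--Frobenius type, has degree at most $\nu$, with $Q(0)=1$ and $Q'(0)=3^\nu-\nu-1$. We have $\operatorname{Im}\Phi(\sqrt qe^{i\theta})=\sqrt q\sin\theta\;p_q(2\theta)$, which is symmetric about $\theta=\pi/2$, and $\Phi$ is real on the real axis. By the maximum principle, admissibility is equivalent to
\begin{equation}\label{eq:half}
\operatorname{Im}\Phi>0\quad\text{on }\{|z|<\sqrt q,\ \operatorname{Im}z>0\}.
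\end{equation}

The function $\Phi(ie^{-y})=\frac i2(-d/dy)^\nu(1/\cosh y)$ has at least $\nu$ distinct real zeros by Rolle's theorem, and they are symmetric about $0$. Hence
\[
Q(u)=\prod_{j=1}^\nu(1+u/u_j),\qquad0<u_1<\dots<u_\nu,\qquad u_1=q_d<1 .
\]
As $\Phi(i\sqrt{u_1})=0$, condition \eqref{eq:half} fails for $q>u_1$. Since \eqref{eq:half} is inherited by smaller $q$, it remains to prove $p_q\ge0$ at $q=u_1$.

Let $q=u_1$, $0<\theta<\pi/2$, $\psi=\pi-2\theta$ and $c_j=u_1/u_j$. By the factorization, one argument of $\Phi(\sqrt qe^{i\theta})$ is
\[
2\theta+\sum_{j\ge2}\arg(1-c_je^{-i\psi})+(\nu+1)\arg(1+qe^{i\psi}).
\]
For $0<c<1$, both $\arg(1-ce^{-i\psi})$ and $\arg(1+ce^{i\psi})$ lie in $[0,c\psi/(1-c)]$. The displayed argument therefore lies in $[0,\pi]$, as required, provided that
\[
S:=\sum_{j\ge2}\frac{c_j}{1-c_j}+(\nu+1)\frac q{1-q}\le1 .
\]

If $\nu=2$, then $Q(u)=1+6u+u^2$, $q=3-2\sqrt2<1/5$ and $c_2=q^2$. Thus $S<1/24+3/4$.

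If $\nu\ge3$, put $u_*=\frac43\,3^{-\nu}$. The terms $\ell_k^\nu u_*^k$ decrease for $k\ge1$, so
\[
\sum_k\ell_k^\nu(-u_*)^k\le1-\frac43+\frac{16}9\Bigl(\frac59\Bigr)^\nu<0 .
\]
Hence $u_1<u_*$ and $\sum_{j\ge2}c_j=u_1Q'(0)-1<1/3$. It follows that $S\le1/2+16/77<1$. The value of $q_4$ comes from $Q(u)=(1+u)(1+22u+u^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var} (Uniform variance bound)}

\begin{proof}
Restrict $B_k^{\otimes d}$ to $\In$ and put $v_k=N^{-1}\tr\{(\Pi_b-J)B_k^{\otimes d}\}$. The projection $\Pi_b-J$ has rank at most $CN/b^d$, and $B_k^{\otimes d}$ has operator norm at most $\ell_k^d$. Hence
\[
|v_k|\le C(\ell_k/b)^d .
\]
For $k\ge2b$, the kernel $B_k^{\otimes d}$ equals one on every pair of sites in the same block. Since $\Pi_b$ is block diagonal and reproduces constants, $\tr(\Pi_bB_k^{\otimes d})=N$. Therefore
\[
v_k=1-N^{-2}\#\{(\bm i,\bm j)\in\In^2:\norm{\bm i-\bm j}\le k\}\in[0,1]\qquad(k\ge2b),
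\]
and $v_k=0$ for $k\ge C_0n$. By Theorem~\ref{thm:rep}, with $\int w_d\,d\mu=1$,
\[
\E\norm{(\Pi_b-J)\xi}_N^2=\sigma^2\sum_ka_kv_k=\sigma^2\int V\,d\mu\le\sigma^2\sup_t\frac{|V(t)|}{w_d(t)},
\qquad V(t)=\sum_k\frac{v_kD_k(t)}{\ell_k^{d-1}} .
\]

If $d\ge4$, then $|V|\le Cb^{-d}\sum_{k<2b}\ell_k^2+\sum_{k\ge2b}\ell_k^{2-d}\le Cb^{3-d}$, while $w_d\ge2/3$.

If $d=3$, the bounds $|D_k|\le\ell_k$ and $|D_k(t)|\le\pi/t$ give, respectively,
\[
|V(t)|\le\tfrac12\log(n/b)+C,\qquad|V(t)|\le C/(bt).
\]
For $t\le(\log b)/b$, use the first bound and $w_3(t)\ge\frac12\log(b/\log b)$. For larger $t$, the second bound gives $|V|/w_3\le C/\log b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (Minimax recovery of the surface)}

\begin{proof}
\emph{Upper bounds.} Put $U_{\bm i}=\langle\Psi,X_{\bm i}\rangle+\bm\eta^\top X_{\bm i,\tau}$. By Assumption~\ref{as:X}, the covariance matrix of $U$ has bounded operator norm. Orthogonality and independence give
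\[
\E\norm{\widehat r_b-r^\circ}_N^2=\norm{(I-\Pi_b)r}_N^2+\E\norm{(\Pi_b-J)U}_N^2+\E\norm{(\Pi_b-J)\xi}_N^2 .
\]
The first term is at most $C(b/n)^{2\beta}$ by Taylor's formula. The second is at most $Cb^{-d}$ by the rank bound. Lemma~\ref{lem:var} controls the third. The stated choices of $b$ give the order in (iii) and, for $d=3$, the bound
\[
\frac{\sigma^2\log\log n}{2\beta\log n}+O\Bigl(\frac1{\log n}\Bigr).
\]
This matches (ii), because $\log N=3\log n+O(1)$.

For the lower bounds, take $\Psi=0$, $\bm\eta=0$ and Gaussian errors. The covariates are then independent of $Y$ and carry no information.

\medskip
\emph{Lower bound for $d=2$ and $d\ge4$.} Take $b=n$ if $d=2$, and $b$ as in (iii) otherwise. Let the errors have correlation $\varphi_b$, and let $\bm\Sigma$ be their covariance matrix. Fix a nonzero $g\in C_c^\infty((0,1)^d)$ that is odd under $u_1\mapsto1-u_1$, and put
\[
g_{\bm j}(\bm i)=g(\bm i/b-\bm j),\qquad\bm j\in\{0,\dots,\lfloor n/b\rfloor-1\}^d .
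\]
These vectors have disjoint supports in $\In$, zero sums, and squared Euclidean norms of order $b^d$. Regard them as functions of $s$ through $i_k=(n_k+1)s_k$. If $\Delta=c_1(b/n)^\beta$ with $c_1>0$ small, all the surfaces $\Delta\sum\epsilon_{\bm j}g_{\bm j}$, $\epsilon_{\bm j}\in\{0,1\}$, belong to $\Sigma(\beta,L,M)$.

Summation by parts bounds the discrete Fourier transform of $g_{\bm j}$ by $Cb^d(1+b\norm x)^{-d-3}$ on $[-\pi,\pi]^d$. By Parseval's identity and Lemma~\ref{lem:ref},
\[
g_{\bm j}^\top\bm\Sigma^{-1}g_{\bm j}=\sup_v\bigl(2v^\top g_{\bm j}-v^\top\bm\Sigma v\bigr)
\le\frac1{\sigma^2(2\pi)^d}\int\frac{|\widehat g_{\bm j}|^2}{f_b}\le CZ_bb^{d-3}.
\]
The Kullback--Leibler divergence between neighboring vertices of the hypercube is thus at most $C\Delta^2Z_bb^{d-3}$, which is bounded for both choices of $b$.

Assouad's lemma \citep[Theorem~2.12]{tsybakov} states that if these divergences are at most $\alpha$ on a hypercube of dimension $m$, every estimator of the vertex has maximal expected Hamming loss at least $me^{-\alpha}/4$. Applying it to the vertex nearest to $\widehat r$ gives
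\[
\mathcal R_{\bm n}\ge c'(n/b)^d\Delta^2b^d/N\ge c'(b/n)^{2\beta}.
\]
This proves (i) and (iii).

\medskip
\emph{Lower bound for $d=3$.} Let the errors have correlation $\varphi_n$, with spectral measure $F(dx)=(2\pi)^{-3}f_n(x)\,dx$. Fix $\varepsilon\in(0,1)$ and $\kappa>0$, on which constants may now depend, and put
\[
R=(\log n)^{(1-\varepsilon)/(2\beta)},\qquad b=n/R .
\]
We use a multiple of the low-frequency part of the errors as a prior for $r$.

\emph{Step 1: spectral mass near the origin.} We claim that, for every fixed even $g\in C_c^\infty((-1,1)^3)$,
\begin{equation}\label{eq:mass}
\int g(bx)\,F(dx)=\frac{g(0)\log R+O(1)}{2Z_n}.
\end{equation}
Let $\check g(u)=(2\pi)^{-3}\int g(y)e^{iu\cdot y}dy$, a Schwartz function. By \eqref{eq:f}, the left side of \eqref{eq:mass} equals
\[
\frac1{Z_n}\sum_k\frac{(1-1/n)^k}{\ell_k}\,G_k,\qquad G_k=\sum_{\norm{\bm h}\le k}b^{-3}\check g(\bm h/b).
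\]
The sum defining $G_k$, extended to all $\bm h$, is the Fourier series of $g(b\,\cdot)$ at the origin and equals $g(0)$. Hence $|G_k|\le C(\ell_k/b)^3$ for $k<b$, and $|G_k-g(0)|\le Cb/k$ for $k\ge b$. After division by $\ell_k$, both bounds have bounded sums over their ranges. Finally, $\sum_{k\ge b}(1-1/n)^k/\ell_k=\frac12\log R+O(1)$. This proves \eqref{eq:mass}.

\emph{Step 2: the Bayes risk.} Fix an even $\chi\in C_c^\infty((-1,1)^3)$ with $0\le\chi\le1$ and $\chi(0)=1$. Let $\zeta,\zeta',\zeta''$ be independent centered stationary Gaussian fields on $\R^3$. Give $\zeta$ and $\zeta'$ the spectral measure $\sigma^2\chi(bx)F(dx)$, and give $\zeta''$ the spectral measure $\sigma^2\{1-\chi(bx)\}F(dx)$. These measures have compact support, so the paths are smooth. We may take $\xi=\zeta+\zeta''$ on the lattice. Use the prior
\[
r(s)=\sqrt\kappa\,\zeta'\bigl((n_1+1)s_1,(n_2+1)s_2,(n_3+1)s_3\bigr).
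\]
On $\In$, we have
\[
r=\frac\kappa{\kappa+1}(r+\zeta)+\frac{r-\kappa\zeta}{\kappa+1}.
\]
The last term is centered, is independent of $(r+\zeta,\zeta'')$, and has covariance $\frac\kappa{\kappa+1}\Cov(\zeta)$. Since $Y$ is a function of $(r+\zeta,\zeta'')$, every estimator satisfies
\[
\E\norm{\widehat r-r^\circ}_N^2\ge\frac\kappa{\kappa+1}\E\norm{\zeta^\circ}_N^2=\frac\kappa{\kappa+1}\{\Var\zeta(0)-\Var\bar\zeta\}.
\]
By Lemma~\ref{lem:ref}, $\Var\bar\zeta\le\sigma^2\sup f_n/N\le8\sigma^2/Z_n$ and $2Z_n=\log n+O(1)$. Together with \eqref{eq:mass}, this gives
\begin{equation}\label{eq:bayes}
\E\norm{\widehat r-r^\circ}_N^2\ge\frac\kappa{\kappa+1}\,\frac{\sigma^2\log R}{\log n}-\frac C{\log n}.
\end{equation}

\emph{Step 3: the prior concentrates on the H\"older class.} Put $\widetilde\zeta(u)=\zeta'(bu)$ and $v^2=\log R/\log n$. For each multi-index $\alpha$, \eqref{eq:mass} with $g(y)=y^{2\alpha}\chi(y)$ gives $\Var\partial^\alpha\widetilde\zeta(u)\le C_\alpha v^2$. Let
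\[
S=\max_{|\alpha|\le\underline\beta+1}\ \sup_{[0,2C_0R]^3}|\partial^\alpha\widetilde\zeta| .
\]
Cover this cube by $O(R^3)$ unit cubes. On each, apply the Sobolev embedding $W^{1,P}\subset L^\infty$, where $P>3$. Gaussian moments then yield $\E S^P\le C_PR^3v^P$.

The derivatives of $r$ of order $j\le\underline\beta+1$ are bounded by $CR^jS$. By interpolation, both $\sup|r|$ and the H\"older constant in Assumption~\ref{as:r} are at most $CR^\beta S$. Since $R^\beta v=(\log n)^{-\varepsilon/2}\sqrt{\log R}$, Markov's inequality with $P$ large gives
\[
\Pp\{r\notin\Sigma(\beta,L,M)\}\le C_PR^3(R^\beta v)^P=O\{(\log n)^{-2}\}.
\]

\emph{Step 4: conclusion.} Truncating the coordinates of $\widehat r$ to $[-2M,2M]$ does not increase its risk on $\Sigma(\beta,L,M)$. For a truncated estimator, $\E\norm{\widehat r-r^\circ}_N^4\le C$ under the prior. By the Cauchy--Schwarz inequality and Step~3, the event $r\notin\Sigma(\beta,L,M)$ contributes $O(1/\log n)$ to the left side of \eqref{eq:bayes}. Therefore
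\[
\mathcal R_{\bm n}\ge\frac\kappa{\kappa+1}\,(1-\varepsilon)\,\frac{\sigma^2\log\log n}{2\beta\log n}-\frac C{\log n}.
\]
Divide by $\log\log n/\log n$ and let $n\to\infty$, then $\kappa\to\infty$ and $\varepsilon\to0$. This proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:omega}}

\begin{proof}
By \eqref{eq:f}, $p=\sum_ka_k\ell_k^{d-1}D_k$, with uniform convergence. Lemma~\ref{lem:product} gives $f(x)=\E p(T)\ge\min p$, and $\varphi\ge0$ gives $f\le\lambda(\varphi)$. For $v\in\R^A$, let $F_v$ be the spectral measure of the field $v^\top X_{\bm i,\tau}$. Its total mass is $v^\top\bm\Theta_\tau v$. By independence, $v^\top\Omega_\tau v=\sigma^2\int f\,dF_v$, and both inequalities follow.

For optimality, take Gaussian covariates with separable covariance and spatial correlation $e^{-\delta\norm{\bm h}_2}\cos(th_1)$. Dominated convergence gives $\Omega_\tau\to\sigma^2p(t)\bm\Theta_\tau$ as $\delta\downarrow0$. Choose $t=0$ or a minimizer of $p$.
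\end{proof}

\end{document}
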